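\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bsup}{\hat{\beta}_{sup}}
\newcommand{\bsemi}{\hat{\beta}_{semi}}
\newcommand{\Cb}{\mathcal{C}_{\beta}}
\newcommand{\Ci}{\mathcal{C}_{\infty}}
\newcommand{\CU}{\mathcal{C}_{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{frontmatter}
\title{Implicit Constraints Improve Least Squares Classification in Expectation for Sub-Gaussian Features in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the risk of the implicitly constrained least squares (ICLS) classifier. Krijthe and Loog proved that it is no worse than the supervised classifier when there is one feature, no intercept and an unlimited supply of unlabeled data. They suggested that, on average, this may remain true without these restrictions. We remove all three. For sub-Gaussian features with bounded marginal densities, ICLS has strictly lower expected squared loss than the supervised classifier once there are enough labeled objects and a sufficiently large multiple of that number of unlabeled objects. No model for the labels is assumed. For bounded features and for Gaussian classes, the required sample sizes are polynomial in the dimension and the regularity constants. The tail condition is sharp: under any weaker rate of decay, ICLS can be worse in expectation for infinitely many sample sizes, even if the feature distribution is known.
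\end{abstract}
\end{frontmatter}

\section{Introduction}
A semi-supervised classifier is trained on $L$ labeled and $U$ unlabeled objects. The unlabeled objects can do harm \cite{Cozman}, so a basic question about any such classifier is whether its risk on new objects is at most that of its supervised counterpart.

The goal of this paper is to answer that question for implicitly constrained least squares (ICLS), introduced by Krijthe and Loog \cite{KL15,KL17}. ICLS considers the least squares solutions that result from all soft labelings of the unlabeled objects, and selects the one that best fits the labeled objects. Theorem~1 of \cite{KL17} shows that this never increases the risk if there is a single feature, the model has no intercept and the feature distribution is known. It also gives a condition for strict improvement in expectation when $L=1$. The discussion in \cite{KL17} suggests that non-degradation on average may survive when the three restrictions are dropped.

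We show that, for large enough samples, the answer depends on the tails of the features. Our contributions are
\begin{itemize}
\item A proof that ICLS strictly lowers the expected risk for sub-Gaussian features, in any dimension, with an intercept allowed, and with $U$ only proportional to $L$. The expected harm is at most a fraction $O(1/L+L/U)$ of the expected gain (Theorem~\ref{thm:main}).
\item Polynomial sample sizes for this guarantee when the features are bounded or the classes are Gaussian (Theorem~\ref{thm:main}).
\item Counterexamples showing that the tail condition cannot be weakened, that no universal threshold on $L$ exists, and that the guarantee cannot hold for every sample (Theorem~\ref{thm:limits}).
\end{itemize}

Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:overview} explains the idea of the proof and Section~\ref{sec:method} defines the classifiers. Section~\ref{sec:theory} contains the guarantee and Section~\ref{sec:counter} the counterexamples. We end with a discussion and a conclusion.

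\section{Related Work}\label{sec:related}
A survey of the theory of semi-supervised learning is given in \cite{Mey}. Three lines of work bear on our question.

\subsection*{Safe Semi-supervised Learning}
Apart from \cite{KL17}, the closest result concerns the projected estimator \cite{KLproj}. This estimator uses the constraint set of ICLS, but projects onto it in the metric defined by all $L+U$ objects. In any dimension, its loss on those objects never exceeds that of the supervised solution. If the feature distribution is known, the same argument applies to its risk. It is noted in \cite{KLproj} that the argument fails for ICLS, although ICLS gave the larger improvements in the experiments. The guarantees in \cite{Loog16,KLpess} also concern the loss on the given objects. We take from \cite{KLproj} the view of ICLS as a projection, and prove that the projection inequality, which ICLS can violate on individual samples, almost holds on average. Our result is for ICLS itself, for new objects and for finite $U$.

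\subsection*{Semi-supervised Least Squares}
Several semi-supervised regression estimators are designed to have an asymptotic variance no larger than that of the supervised estimator \cite{Azriel,Chak,Xu,Ying}. A comparison of this kind cannot settle our question. When the optimal parameter is interior to the population constraint set, ICLS and the supervised solution differ only on an exponentially unlikely event. We have to find the sign of the risk difference on that event.

\subsection*{Constrained Least Squares}
Limit distributions of constrained estimators are studied in \cite{Brunel}. In finite samples, constrained least squares can be suboptimal under random design \cite{VZ}, and tightening a correct constraint can raise the risk \cite{AlG}. The probabilistic tools we use are classical: Csisz\'ar's bound for convex events \cite{Csiszar}, change of measure \cite{DZ}, symmetrization and contraction \cite{LT}, and a small-ball bound on the least eigenvalue, of which \cite{Mourtada} gives sharper versions.

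\section{Why Implicit Constraints Help on Average}\label{sec:overview}
We first describe the argument informally. ICLS projects the supervised solution onto the constraint set in the metric of the labeled sample. Risk is measured in the metric of the population, so the projection may move away from the optimum.

Suppose that it does, and imagine replacing a small fraction of the labeled sample by typical objects. The effect on the supervised solution involves the inverse of the sample second moment matrix. The normal of the violated constraint involves this matrix itself. The two cancel, and what remains says that, to first order, the replacement does not repair the violation. The new sample is, however, exponentially more probable than the old one. Samples on which the projection points the wrong way are therefore rare \emph{among the samples on which ICLS changes anything}.

This reasoning needs the unusual behavior of a sample to be divisible over many objects. With heavier than Gaussian tails a single object can be responsible, which leads to the counterexample.

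\section{Method}\label{sec:method}
\subsection{Supervised Least Squares Classification}
An object has features $Z\in\mathbb{R}^d$ and a label $Y\in\{0,1\}$, with joint distribution $P$. We put $X=(1,Z^\top)^\top$ in the model with intercept, where $d\ge1$, and $X=Z$ in the model without, where $d\ge2$. The remaining case is the one studied in \cite{KL17}. Let $k$ be the length of $X$, and let $\Sigma=\E XX^\top$ be finite and invertible. The risk $R^*(\beta)=\E(X^\top\beta-Y)^2$ is minimized by $\beta^*=\Sigma^{-1}\E XY$, and
\[
R^*(\beta)-R^*(\beta^*)=\|\beta-\beta^*\|_\Sigma^2,\qquad \|v\|_\Sigma^2:=v^\top\Sigma v .
\]
Given $L$ independent labeled objects, write $S=\frac1L\sum_i x_ix_i^\top$ and $m=\frac1L\sum_i x_iy_i$. The supervised solution $\bsup=S^{-1}m$ minimizes $\hat R(\beta)=\frac1L\sum_i(x_i^\top\beta-y_i)^2$.

\subsection{Implicitly Constrained Least Squares Classification}
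Let $\tilde x_1,\dots,\tilde x_U$ be further independent copies of $X$ and $S_U=\frac1U\sum_j\tilde x_j\tilde x_j^\top$. The ICLS solution $\bsemi$ minimizes $\hat R$ over
\[
\Cb=\Big\{(LS+US_U)^{-1}\Big(Lm+\sum_j q_j\tilde x_j\Big): q\in[0,1]^U\Big\}.
\]
We write $U=\infty$ for the case of a known feature distribution. Then $\Cb$ equals
\[
\Ci=\big\{\Sigma^{-1}\E[Xq(X)] : q \text{ measurable},\ 0\le q\le1\big\},
\]
a compact convex set that contains $\beta^*$. To treat both cases at once, put
\[
\kappa=\frac LU,\qquad T=(I+\kappa S_U^{-1}S)^{-1},\qquad
\CU=\Big\{S_U^{-1}\frac1U\sum_jq_j\tilde x_j:q\in[0,1]^U\Big\},
\]
with $\kappa=0$, $S_U=\Sigma$ and $\CU=\Ci$ if $U=\infty$. Then $\Cb=\{\bsup-T(\bsup-\gamma):\gamma\in\CU\}$. Since $\hat R(\beta)=\hat R(\bsup)+\|\beta-\bsup\|_S^2$, the update made by ICLS is
\begin{equation}\label{eq:update}
v:=\bsup-\bsemi=T(\bsup-\hat\gamma),\qquad
\hat\gamma=\operatorname*{argmin}_{\gamma\in\CU}\|T(\bsup-\gamma)\|_S .
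\end{equation}

\section{Theoretical Results}\label{sec:theory}
The risks of both classifiers are unchanged by invertible linear transformations of $X$. In this section we therefore standardize the features so that $\Sigma=I$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $\Gamma\ge2$, call $P$ \emph{$\Gamma$-regular} if, after standardization,
\begin{enumerate}
\item[(A1)] $\E\exp(|X|^2/\Gamma)\le2$;
\item[(A2)] all orthogonal projections of $Z$ onto subspaces of dimension one or two have densities bounded by $\Gamma$;
\item[(A3)] each class has probability at least $1/\Gamma$.
\end{enumerate}
By Jensen's inequality, (A1) implies $k\le\Gamma$. Only (A3) involves the labels. If both classes occur, $P$ is regular for some $\Gamma$ whenever $Z$ has a bounded density with bounded support, or is a finite mixture of non-degenerate Gaussians.

\begin{theorem}\label{thm:main}
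There is an absolute constant $K$ with the following property. For every $\Gamma$-regular $P$ there is a finite $L_0$ such that, for all $L\ge L_0$ and $U\le\infty$ with
\[
\varepsilon:=\Gamma^K\Big(\frac1L+\frac LU\Big)<1,
\]
the quantity $V=\E\|\bsup-\bsemi\|_\Sigma^2$ is strictly positive, both expected risks are finite, and
\begin{gather}
\E R^*(\bsemi)\le \E R^*(\bsup)-(1-\sqrt\varepsilon)\,V<\E R^*(\bsup),\label{eq:gain}\\
\E\big(R^*(\bsemi)-R^*(\bsup)\big)_+\le\varepsilon V.\label{eq:harm}
\end{gather}
One can take $L_0=1$ if $|X|^2\le\Gamma$ almost surely, or if $Z$ is Gaussian within each class. If $Y=\mathbf 1\{u^\top X>0\}$ for some $u$, then $V\ge\Gamma^{-K}/L$.
\end{theorem}

In the proof, $c$ and $C$ denote positive numbers that can be taken of the form $\Gamma^{-j}$ and $\Gamma^{j}$ with $j$ absolute. They may change from line to line unless they carry a subscript. We assume $L\ge C$ and $\kappa\le c$ wherever needed. Both follow from $\varepsilon<1$ when $K$ is large enough.

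The support function of $\Ci$ is $h(u)=\E(u^\top X)_+\le|u|$, so $\Ci$ lies in the unit ball and $h$ is $1$-Lipschitz. The distance from $\beta^*$ to the boundary of $\Ci$ is
\[
\delta=\min_{|u|=1}\big(h(u)-\ip u{\beta^*}\big)\ge0 .
\]
We view $W=(XX^\top,XY)$ as a point in the Euclidean space of pairs of a symmetric matrix and a vector. Its mean is $w^*=(I,\beta^*)$ and its average over the labeled sample is $\bar W=(S,m)$. With $d_H$ the Hausdorff distance, the errors of the two samples are the independent variables
\[
a=|\bar W-w^*|,\qquad b=\|S_U-I\|+d_H(\CU,\Ci).
\]
Note that $\bsup-\beta^*=S^{-1}(m-S\beta^*)$ and $|m-S\beta^*|\le2a$. For $a\le\frac12$ this gives
\begin{equation}\label{eq:linear}
|\bsup-\beta^*|\le4a,\qquad |\bsup-\beta^*-(m-S\beta^*)|\le4a^2 .
\end{equation}

\subsection{Basic Estimates}
\begin{lemma}\label{lem:basic}
\textup{(i)} $\PP(a\ge s)\le Ce^{-cL\min(s,s^2)}$ for $s\ge0$, and $\PP(b\ge s)\le Ce^{-cUs^2}$ for $0<s\le1$.

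\textup{(ii)} For $0<s\le1\le A$,
\[
\PP\big(\lambda_{\min}(S)\le s,\ \|S\|\le A\big)\le(9A/s)^{k/2}(Cs)^{L/8}.
\]
Moreover, $\E|\bsup|^6+\E|\bsemi|^6\le C$. This part uses only \textup{(A2)} and $k\le\Gamma$.

\textup{(iii)} $\E|u^\top X(Y-X^\top\beta)|\ge c$ for every unit vector $u$ and every $\beta$.
\end{lemma}

\begin{proof}
(i) By (A1), $|W|\le1+2|X|^2$ is sub-exponential, so
\begin{equation}\label{eq:mgf}
\log\E e^{\ip\nu{W-w^*}}\le C|\nu|^2\qquad\text{for }|\nu|\le c .
\end{equation}
Chernoff's bound in each coordinate gives the claim for $a$, and the analogous claim for $b_1=\|S_U-I\|$. Let
\[
b_2=d_H(S_U\CU,\Ci)=\sup_{|u|=1}\Big|\frac1U\sum_j(u^\top\tilde x_j)_+-h(u)\Big| .
\]
Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LT} give $\E\Phi(b_2)\le\E\Phi(4|U^{-1}\sum_j\sigma_j\tilde x_j|)$ for convex increasing $\Phi\ge0$ and independent random signs $\sigma_j$. Each coordinate of $U^{-1/2}\sum_j\sigma_j\tilde x_j$ is sub-Gaussian with variance proxy $C$. For $\Phi(s)=e^{cUs^2}$ the right-hand side is therefore at most $2$, by H\"older's inequality. Finally, $b\le5b_1+b_2$ whenever $b_1,b_2\le\frac12$.

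(ii) We first show that, for unit $u$ and $s>0$,
\begin{equation}\label{eq:smallball}
\PP(|u^\top X|\le s)\le2\Gamma\sqrt s .
\end{equation}
We may assume $s\le1/16$. Let $u'$ be the part of $u$ that multiplies $Z$. If $|u'|\ge\sqrt s$, use (A2). Otherwise $|u^\top X|\le s$ forces $|u'^\top Z|\ge\frac12$, which has probability at most $4s$. In particular, $S$ and $S_U$ are almost surely invertible.

Take a $\sqrt{s/A}$-net of the unit sphere with at most $(9A/s)^{k/2}$ points. On the event in (ii), some net point $u$ has $u^\top Su\le4s$. At least half of the objects then have $(u^\top x_i)^2\le8s$. By \eqref{eq:smallball} this has probability at most $2^L(2\Gamma(8s)^{1/4})^{L/2}$, which proves the first claim.

Now take $A=s^{-4}$ and use $\PP(\|S\|>A)\le k/A$. For $s\le c$ and $L\ge C$ we get $\PP(\lambda_{\min}(S)\le s)\le(k+1)s^4$, so $\E\lambda_{\min}(S)^{-3}\le C$. A least squares solution with targets in $[0,1]$ satisfies $\beta^\top S\beta\le1$, which gives the bound for $\bsup$. The same argument with $L+U$ objects applies to $\bsemi$. If $U=\infty$, then $|\bsemi|\le1$.

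(iii) Let $s_0=1/(64\Gamma^4)$, for which the bound \eqref{eq:smallball} equals $1/(4\Gamma)$. If $|\beta|\ge1/(4\Gamma)$, then with probability at least $1/(2\Gamma)$ we have $Y=0$, $|u^\top X|\ge s_0$ and $|X^\top\beta|\ge s_0|\beta|$. Otherwise, by Chebyshev's inequality, with probability at least $1/(2\Gamma)$ we have $Y=1$, $|u^\top X|\ge s_0$ and $|X^\top\beta|\le\frac12$.
\end{proof}

The next lemma moves the supervised solution in a chosen direction by a small change of the distribution.

\begin{lemma}\label{lem:tilt}
Let $|u|=1$, $s\ge0$ and $\ip u{\beta^*-\beta}\ge-s$, and put $\xi=u^\top X(Y-X^\top\beta)$. For $0<\theta\le\frac12$ there is a distribution $P'$ with
\[
\Big|\frac{dP'}{dP}-1\Big|\le\theta\qquad\text{and}\qquad\E_{P'}\xi\ge c_*\theta-2s .
\]
In particular, $\E(dP'/dP)^2\le1+\theta^2$, $\KL(P'\|P)\le\theta^2$ and $|\E_{P'}W-w^*|\le C\theta$.
\end{lemma}

\begin{proof}
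Since $\E\xi=\ip u{\beta^*-\beta}$, the variable $\xi'=\xi+2s$ has $\E\xi'\ge s\ge0$. Lemma~\ref{lem:basic}(iii) gives $c\le\E|\xi'|+2s\le3\E|\xi'|\le6\E\xi'_+$. Take $dP'/dP$ proportional to $1+\theta\mathbf 1\{\xi'>0\}$. Then $\E_{P'}\xi'\ge\theta\,\E\xi'_+/2$.
\end{proof}

\begin{lemma}\label{lem:geom}
Suppose $b\le\frac12$ and $\kappa\|S\|\le\frac14$. Then $\|T-I\|\le4\kappa\|S\|$ and
\begin{equation}\label{eq:vlower}
|v|\ge\tfrac12\big(\dist(\bsup,\Ci)-b\big).
\end{equation}
If $v\ne0$, $u=v/|v|$ and $n=T^\top Su$, then
\begin{equation}\label{eq:normal}
h(n)-\ip n{\bsemi}\le|n|\big(b+2\kappa\|S\|\,|v|\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|T^{-1}-I\|\le2\kappa\|S\|\le\frac12$. This gives the bound on $T-I$, and also \eqref{eq:vlower}, because $\bsup-\hat\gamma=T^{-1}v$. The optimality condition in \eqref{eq:update} says that $\hat\gamma$ maximizes $\ip n\gamma$ over $\CU$. Hence $h(n)\le\ip n{\hat\gamma}+b|n|$. Now use $\bsemi-\hat\gamma=(T^{-1}-I)v$.
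\end{proof}

\subsection{The Size of the Update}
All error terms will be compared with $V=\E|v|^2$, so we need lower bounds on it.

\begin{lemma}\label{lem:near}
If $\delta\le c_1$, then $V\ge(c/L)\,e^{-C_1L\delta^2}$.
\end{lemma}

\begin{proof}
Choose a unit vector $u$ with $h(u)=\ip u{\beta^*}+\delta$. Apply Lemma~\ref{lem:tilt} with $\beta=\beta^*$, $s=0$ and $\theta=8\delta/c_*+L^{-1/2}$, and draw the labeled sample from $P'$. Then $\bar\xi=u^\top(m-S\beta^*)$ has mean at least $c_*\theta$ and variance at most $C/L\le C\theta^2$. By Cantelli's inequality, $\bar\xi\ge c_*\theta/2$ with probability at least $2c_2$. Also $\E_{P'}a^2\le C\theta^2$. For a suitable $C_2$, the event
\[
F=\{\bar\xi\ge c_*\theta/2,\ a\le C_2\theta\}
\]
thus has probability at least $c_2$ under $P'$. By the Cauchy--Schwarz inequality, its probability under $P$ is at least $c_2^2(1+\theta^2)^{-L}\ge ce^{-C_1L\delta^2}$.

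If $c_1$ is small enough and $L\ge C$, then on $F$, by \eqref{eq:linear},
\[
\ip u{\bsup}-h(u)\ge c_*\theta/2-4C_2^2\theta^2-\delta\ge c_*\theta/4 .
\]
Independently, $b\le c_*\theta/8$ with probability at least $\frac12$, since $U\theta^2\ge1/\kappa$. When both events occur, \eqref{eq:vlower} gives $|v|\ge c_*\theta/16\ge c/\sqrt L$.
\end{proof}

\begin{lemma}\label{lem:far}
For every value of $\delta$, $V\ge c_0^L$.
\end{lemma}

\begin{proof}
We find a parameter $\beta^\circ$ outside $\Ci$ that almost interpolates the labels on one or two thin slabs. Put $\rho=(16\Gamma)^{-4}$, $B=\rho^{-1/2}$ and $\eta=\rho/B$. Let $\tau\le\rho$, to be fixed last, and cut the real line into intervals of length $\tau$. For a midpoint $t$ and a label $y$, call the cell
\[
F(t,y)=\{|Z_1-t|\le\tau/2,\ Y=y,\ |X|\le B\}
\]
\emph{heavy} if its probability is at least $\eta\tau$. Heavy cells have $|t|\le2B$. At most $4B/\tau$ intervals meet $[-B,B]$, so the probability outside the heavy cells is at most $\Gamma/B^2+8B\eta\le5\Gamma\rho$.

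\emph{With intercept.} The heavy cells of each class have total probability above $3\Gamma\rho$. By (A2), their intervals do not fit in one interval of length $3\rho$. So there are heavy cells $F(t_0,0)$ and $F(t_1,1)$ with $|t_1-t_0|\ge\rho$. Select such a pair with $|t_1-t_0|$ minimal. Every heavy midpoint between $t_0$ and $t_1$ is then within $\rho$ of one of them. Hence $Z_1$ lies between $t_0$ and $t_1$ with probability at most $8\Gamma\rho$. Define $\beta^\circ$ by
\[
g=X^\top\beta^\circ=(Z_1-t_0)/(t_1-t_0).
\]
We have $g(g-1)\ge-\frac14$ between $t_0$ and $t_1$, and $g(g-1)\ge\dist(g,[0,1])$ elsewhere. With probability at least $\frac12$, $Z_1$ is at distance at least $1/(8\Gamma)$ from this segment, whose length is at most $4B$. Therefore
\[
\E(g-\tfrac12)^2-\tfrac14=\E g(g-1)\ge\frac{\sqrt\rho}{64\Gamma}-2\Gamma\rho\ge c .
\]
For $\beta\in\Ci$, the function $X^\top\beta-\frac12$ is the $L^2$ projection of some $q-\frac12$ onto the linear functions of $X$, so $\E(X^\top\beta-\frac12)^2\le\frac14$. It follows that $\dist(\beta^\circ,\Ci)\ge c$.

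\emph{Without intercept.} We have $\PP(Y=1,|X|\le2\Gamma)\ge3/(4\Gamma)$. If $|x|\le2\Gamma$, a uniformly random unit vector $e$ in a fixed plane satisfies $|e^\top x|\le\frac12$ with probability at least $1/(2\pi\Gamma)$. After a rotation we may thus assume $\PP(Y=1,|Z_1|\le\frac12)\ge1/(9\Gamma^2)$. This exceeds $5\Gamma\rho+\PP(|Z_1|\le2\rho)$, so we can select a heavy cell $F(t_1,1)$ with $\rho\le|t_1|\le\frac34$. Define $\beta^\circ$ by $X^\top\beta^\circ=Z_1/t_1$. Then $\dist(\beta^\circ,\Ci)\ge\frac13$.

\emph{Both models.} Let $Q$ be the average of the conditional distributions of $P$ on the selected cells. Then $dQ/dP\le1/(\eta\tau)$, and $|Y-X^\top\beta^\circ|\le\tau/\rho$ under $Q$. We claim that $\E_Q(u^\top X)^2\ge2c_3$ for all unit $u$ and $\tau\le c$, with $c_3$ independent of $\tau$.

Write $u^\top X=\ell(Z_1)+u'^\top(Z_2,\dots,Z_d)^\top$, where $\ell$ is affine, or linear if there is no intercept. If $|u'|\le\frac12$, the coefficients of $\ell$ have norm at least $\frac12$. The bounds on the selected midpoints then give $|\ell(t_y)|\ge c_4$ for one of them. If moreover $|u'|\le c_4/(4B)$ and $\tau\le c_4/2$, then $|u^\top X|\ge c_4/2$ on that cell. If instead $|u'|>c_4/(4B)$, the planar case of (A2) gives
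\[
Q(|u^\top X|\le s)\le\frac{2\Gamma\tau s/|u'|}{\eta\tau}\le\frac12\qquad\text{for }s=\frac{\eta c_4}{16\Gamma B}.
\]
This proves the claim.

By Chebyshev's inequality, a sample of size $L\ge C$ from $Q$ has $S\succeq c_3I$ with probability at least $\frac12$. Such a sample satisfies $\|S\|\le B^2$ and $c_3|\bsup-\beta^\circ|^2\le\hat R(\beta^\circ)\le\tau^2/\rho^2$. Fix $\tau$ so small that this implies $\dist(\bsup,\Ci)\ge2c_5$. Under $P$, these samples have probability at least $(\eta\tau)^L/2$. Since $\PP(b\le c_5)\ge\frac12$, the lemma follows from \eqref{eq:vlower}.
\end{proof}

\subsection{The Direction of the Update}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v\neq0$, let $u=v/|v|$ and $\zeta=\ip u{\beta^*-\bsemi}_+$. If $v=0$, let $\zeta=0$. Then
\begin{equation}\label{eq:pyth}
R^*(\bsup)-R^*(\bsemi)=|v|^2+2\ip v{\bsemi-\beta^*}\ge|v|^2-2|v|\zeta\ge-\zeta^2 .
\end{equation}
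We will show that
\begin{equation}\label{eq:key}
\E\zeta^2\le C(1/L+\kappa)\,V .
\end{equation}
For large $K$ the right-hand side is at most $\varepsilon V/4$. Then \eqref{eq:gain} and \eqref{eq:harm} follow from \eqref{eq:pyth} and the Cauchy--Schwarz inequality. The expected risks are finite by Lemma~\ref{lem:basic}(ii), and $V>0$ by Lemma~\ref{lem:far}. For linearly separable classes $\delta=0$, so the last claim of the theorem follows from Lemma~\ref{lem:near}. We prove \eqref{eq:key} on three events that together cover all samples.

\medskip\noindent\emph{1. Small deviations.}
Let $E_1=\{a\le a_0,\ b\le a_0\}$, where $a_0\le1/20$ is chosen below and $\kappa\le a_0$. Some point of $\CU$ is within $b$ of $\beta^*$. Using it as a competitor in \eqref{eq:update}, together with \eqref{eq:linear}, we find on $E_1$ that $|v|\le9(a+b)$ and $|\bsemi-\beta^*|\le13(a+b)$. The vector $n$ of Lemma~\ref{lem:geom} has $|n-u|\le a+5\kappa\le\frac12$. Since $h(n)\ge\ip n{\beta^*}+\delta|n|$, \eqref{eq:normal} gives
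\begin{align*}
\ip u{\beta^*-\bsemi}&\le|n|\,(b+3\kappa|v|-\delta)+|n-u|\,|\bsemi-\beta^*|\\
&\le C_0(b+a^2+\kappa a)-\delta/2
\end{align*}
with $C_0$ absolute. We require $4C_0a_0\le c_1$. Then $\zeta=0$ on $E_1$ if $\delta>c_1$, so we may assume $\delta\le c_1$. If $\zeta>0$ on $E_1$, then $b\ge\delta/(4C_0)$ or $a\ge\delta/(8C_0a_0)$. Fix $a_0$ small enough that, for $\kappa\le c$, Lemma~\ref{lem:basic}(i) gives
\[
\PP(E_1,\ \zeta>0)\le Ce^{-2C_1L\delta^2}.
\]
The same lemma bounds $\E[(b+a^2+\kappa a)^4;E_1]$ by $C(U^{-2}+L^{-4}+\kappa^4L^{-2})$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:near} now yield
\[
\E[\zeta^2;E_1]\le C\Big(\frac1U+\frac1{L^2}+\frac{\kappa^2}L\Big)e^{-C_1L\delta^2}\le C(1/L+\kappa)V .
\]

\medskip\noindent\emph{2. Degenerate samples.}
Let $p=(c_0/2)^2$. By Lemma~\ref{lem:basic} we can fix first $A\in[1,C]$ and then $\lambda\in[c,\frac12]$ such that $\PP(\bar W\notin\mathcal W)\le p^L$, where $\mathcal W$ is the convex set
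\[
\mathcal W=\{w=(S,m): |w-w^*|\le A,\ S\succeq\lambda I\}.
\]
In Step~3 we fix a number $\omega\in[c,a_0]$ that does not depend on $L$ or $U$. For $\kappa\le c$ we have $\PP(b>\omega)\le Ce^{-c\omega^2U}\le p^L$. Let $E_2=\{\bar W\notin\mathcal W\}\cup\{b>\omega\}$. Since $\zeta\le1+|\bsemi|$, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:far} give
\[
\E[\zeta^2;E_2]\le C\sqrt{\PP(E_2)}\le C2^{-L}V .
\]

\medskip\noindent\emph{3. Large deviations.}
There remains $E_3=\{\bar W\in\mathcal W,\ a>a_0,\ b\le\omega\}$. We may assume $\kappa\le\omega$. On $E_3$, all of $|\bsup|$, $|v|$ and $\zeta$ are at most $C$, and $|n-Su|\le C\omega$. Thus \eqref{eq:normal} gives $h(Su)\le\ip{Su}{\bsemi}+C_3\omega$, with $C_3$ independent of $\omega$.

Write $\beta(w)=S^{-1}m$ for $w=(S,m)$. Let $\mathcal N$ be the set of $w=(S,m)\in\mathcal W$ with $|w-w^*|>a_0$ for which there are a unit vector $u$ and $s\ge0$ such that
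\begin{equation}\label{eq:wrong}
\ip{Su}{\beta(w)}-h(Su)\ge\lambda s-C_3\omega,\qquad \ip u{\beta^*-\beta(w)}\ge-s .
\end{equation}
This set does not depend on $L$ or $U$. Taking $s=|v|$ shows that $\bar W\in\mathcal N$ on $E_3\cap\{\zeta>0\}$. It therefore suffices to prove $\PP(\bar W\in\mathcal N)\le V/L$.

Any distribution $Q$ with $\E_Q|W|<\infty$ satisfies the Donsker--Varadhan inequality
\[
\KL(Q\|P)\ge\ip\nu{\E_QW-w^*}-\log\E e^{\ip\nu{W-w^*}}.
\]
By \eqref{eq:mgf}, there is thus a $J_0\ge c$ such that $\KL(Q\|P)\ge J_0$ whenever $|\E_QW-w^*|\ge a_0/2$. Fix $\theta\in[c,\frac12]$ so small that $\theta^2\le J_0/4$ and that every $P'$ from Lemma~\ref{lem:tilt} has $\E_{P'}W\in\mathcal W$.

\smallskip\emph{Mixing keeps the constraint violated.}
Take $w=(S,m)\in\mathcal N$ with its $u$ and $s$. Let $P'$ be given by Lemma~\ref{lem:tilt} for $\beta=\beta(w)$. Put $w'=(S',m')=\E_{P'}W$ and $w_t=(1-t)w+tw'\in\mathcal W$. The cancellation described in Section~\ref{sec:overview} is
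\[
\frac{d}{dt}\ip{Su}{\beta(w_t)}\Big|_{t=0}
=\ip{Su}{S^{-1}(m'-S'\beta(w))}=\E_{P'}\xi\ge c_*\theta-2s .
\]
The first two derivatives of $\beta(\cdot)$ are bounded by $C$ within distance $\lambda/2$ of $\mathcal W$. So \eqref{eq:wrong} gives
\[
\ip{Su}{\beta(w_t)}-h(Su)\ge(\lambda-2t)s+c_*\theta t-C_4t^2-C_3\omega .
\]
Fix $t=\min\{\lambda/2,\ c_*\theta/(4C_4)\}$, and put
\[
\mu=\frac{c_*\theta t}{6(1+A)},\qquad \omega=\min\Big\{a_0,\ \mu,\ \frac{c_*\theta t}{4C_3}\Big\}.
\]
As $|Su|\le1+A$, we obtain $\dist(\beta(w_t),\Ci)\ge3\mu$. Fix $r\in[c,\min(a_0/2,\lambda/4)]$, independent of $w$, such that $\beta(\cdot)$ stays within $\mu$ of $\beta(w_t)$ on the ball of radius $2r$ around $w_t$. By \eqref{eq:vlower}, $|v|\ge\mu/2$ if $\bar W$ is in this ball and $b\le\omega$. Hence
\begin{equation}\label{eq:Vball}
V\ge\frac{\mu^2}{8}\,\PP(G_w),\qquad G_w:=\{|\bar W-w_t|\le2r\}.
\end{equation}

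\smallskip\emph{Mixing raises the probability.}
Let
\[
J=\inf\{\KL(Q\|P):|\E_QW-w|\le r\}\ge J_0 .
\]
Csisz\'ar's argument \cite{Csiszar} gives
\begin{equation}\label{eq:csiszar}
\PP(|\bar W-w|\le r)\le e^{-LJ}.
\end{equation}
Indeed, if this probability is $\pi>0$, the sample conditioned on the event has divergence $\log(1/\pi)$ from $P^{L}$. This is at least $L$ times the divergence of its one-object marginal, under which the mean of $W$ lies in the ball.

If $J<\infty$, choose $Q$ in the infimum with $\KL(Q\|P)\le(1+t/4)J$, and put $Q_t=(1-t)Q+tP'$. Then $|\E_{Q_t}W-w_t|\le r$ and, by convexity,
\[
\KL(Q_t\|P)\le(1-t)(1+t/4)J+tJ/4\le(1-t/2)J .
\]
By the law of large numbers there is an $L_w$ such that $Q_t^L(G_w)\ge1-t/4$ for $L\ge L_w$. The data processing inequality then gives
\[
(1-t/4)\log\frac1{\PP(G_w)}\le(1-t/2)LJ+\log2,
\]
so $\PP(G_w)\ge\frac14e^{-(1-t/4)LJ}$. Combining this with \eqref{eq:Vball} and \eqref{eq:csiszar},
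\[
\PP(|\bar W-w|\le r)\le32\mu^{-2}e^{-tJ_0L/4}\,V\le Ce^{-cL}V .
\]
If $J=\infty$ the left-hand side is zero, and we put $L_w=1$.

Cover $\mathcal N$ by at most $(1+2A/r)^{k^2+k}\le e^C$ balls of radius $r$ with centers in $\mathcal N$, and let $L_0$ be the largest $L_w$ among the centers. For $L\ge\max(L_0,C)$ we get $\PP(\bar W\in\mathcal N)\le Ce^{C-cL}V\le V/L$. This proves \eqref{eq:key}.

\medskip\noindent\emph{4. The value of $L_0$.}
If $\E_{Q_t}|W|^2\le C$, Chebyshev's inequality gives $L_w\le C$, and the condition $L\ge L_0$ is absorbed in $\varepsilon<1$. This moment bound is immediate when $|X|^2\le\Gamma$, since $Q_t\ll P$.

For Gaussian classes, replace $Q_t$ by the distribution $\tilde Q$ with Gaussian classes that has the same class probabilities, class means and class covariances. The mean of $W$ is unchanged. Within each class $\log(d\tilde Q/dP)$ is a quadratic polynomial, so $\KL(Q_t\|P)=\KL(Q_t\|\tilde Q)+\KL(\tilde Q\|P)$, and the divergence does not increase. Under $\tilde Q$ we have $\E|X|^2\le C$, and each class has probability at least $t/(2\Gamma)$. The second moments within each class are therefore at most $C$, and so are the Gaussian fourth moments. Hence $\E_{\tilde Q}|W|^2\le C$.
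\end{proof}

\section{Counterexamples}\label{sec:counter}
We now show that the tail condition, a lower bound on $L$ and the passage to expectations are all needed.

\begin{theorem}\label{thm:limits}
Consider two features, a model with intercept and $U=\infty$.

\textup{(i)} Let $\psi\ge0$ be nondecreasing, with $\psi(r)/r^2\to0$ as $r\to\infty$. There is a distribution with finite second moments that satisfies \textup{(A2)} and \textup{(A3)} for some $\Gamma$, has $\E e^{\psi(|Z|)}<\infty$, and for which
\begin{equation}\label{eq:worse}
\E R^*(\bsemi)>\E R^*(\bsup)
\end{equation}
for infinitely many $L$.

\textup{(ii)} For every $M$ there is a regular distribution with bounded support for which \eqref{eq:worse} holds for some $L\ge M$. For this distribution, $R^*(\bsemi)>R^*(\bsup)$ has positive probability for all sufficiently large $L$.
\end{theorem}

\begin{proof}
(i) Start with $Z$ uniform on $\{-1,1\}^2$ and $\PP(Y=1\mid Z)=0.5+0.45Z_1$. Then $\Sigma=I$ and $\beta^*=(0.5,0.45,0)$. This point is interior to $\Ci$, because $h(u)-\ip u{\beta^*}\ge0.05\,\E|u^\top X|$. On the plane
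\[
H=\{(\beta_0,\beta_1,\beta_2):\beta_1=3\beta_2\}
\]
the risk is minimized by $\beta_H=(0.5,0.405,0.135)$. Every $\beta\in\Ci$ has $\beta_1+\beta_2\le\E(Z_1+Z_2)_+=0.5$. Thus
\begin{equation}\label{eq:open}
\beta^*\in\operatorname{int}\Ci,\qquad\beta_H\notin\Ci .
\end{equation}

Obtain $P_0$ by adding to $Z$ independent noise, uniform on a disc of radius $\sigma\le1$. Let $e=(1,-3)/\sqrt{10}$. For $j\ge1$, let $P_j$ have $Y=0$ and $Z$ uniform on the disc of radius $\sigma$ around $r_je$, where $r_{j+1}\ge2r_j\ge4$. Put
\[
P=\Big(1-\sum_{j\ge1}p_j\Big)P_0+\sum_{j\ge1}p_jP_j,\qquad
p_j=r_j^{-4}e^{-\psi(r_j+1)},\qquad L_j=\lfloor r_j^2/j\rfloor .
\]
This distribution satisfies the moment conditions, (A2) and (A3). As $\sigma\to0$ and $r_1\to\infty$, its second moments and the support function of its set $\Ci$ converge to those of the four-point distribution, uniformly in $r_2,r_3,\dots$ Fix $\sigma$ and $r_1$ such that \eqref{eq:open} holds for $P$, to which all notation now refers. The compact set $\Ci\cap H$ contains $0$, and
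\[
\Delta:=\min_{\Ci\cap H}R^*-R^*(\beta_H)>0 .
\]

At stage $j\ge2$, call an object \emph{near} if it comes from one of $P_0,\dots,P_{j-1}$. By Hoeffding's inequality, the average of $W$ over $L_j$ or $L_j-1$ near objects is within $1/j$ of its expectation, except with probability at most $24e^{-\alpha_jL_j}$. Here $\alpha_j>0$ depends only on $j$ and $r_{j-1}$. Since $\log(1/p_j)=o(r_j^2)$ as $r_j\to\infty$, we can choose the $r_j$ successively so that this probability is at most $p_j^2$ and $p_j\le p_{j-1}^2/2$. The expectation of $W$ for a near object tends to $\E W$ as $j\to\infty$.

Let $\pi_j=L_jp_j$, which tends to $0$. Outside an event of probability $O(\pi_j^2)$, a sample of size $L_j$ is of one of two kinds.
\begin{enumerate}
\item All objects are near and $\bar W=\E W+o(1)$. For large $j$ we then have $\bsup\in\Ci$, so the two classifiers coincide.
\item One object $x$ comes from $P_j$, and the others are near, with an average of $W$ equal to $\E W+o(1)$. This has probability $(1-o(1))\pi_j$.
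\end{enumerate}
Uniformly over samples of the second kind,
\[
\hat R(\beta)=R_j(\beta)+(x^\top\beta)^2/L_j,\qquad x/|x|\to(0,e),\qquad |x|^2/L_j\to\infty,
\]
where the coefficients of the quadratic $R_j$ converge to those of $R^*$. The projection of $\beta_H$ onto $x^\perp$ tends to $\beta_H$. Comparing $\bsup$ with it gives $R_j(\bsup)\le R^*(\beta_H)+o(1)$. So $\bsup$ is bounded and $R^*(\bsup)\le R^*(\beta_H)+o(1)$. On the other hand, $\bsemi\in\Ci$ and $\hat R(\bsemi)\le\hat R(0)\le1$, which forces $\dist(\bsemi,H)\to0$. By compactness, $R^*(\bsemi)\ge R^*(\beta_H)+\Delta-o(1)$.

By Lemma~\ref{lem:basic}(ii), applied after standardization, $\E R^*(\bsup)^3$ stays bounded. By H\"older's inequality, the exceptional event contributes $O(\pi_j^{4/3})$ to the supervised risk. At $L=L_j$ we conclude that
\[
\E R^*(\bsemi)-\E R^*(\bsup)\ge(\Delta-o(1))\pi_j,
\]
which is positive for large $j$.

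(ii) Fix a large $L=L_j\ge M$ in (i), and condition $P$ on $|Z|\le r$. As $r\to\infty$, both $R^*$ and $\Ci$ converge. So does the risk difference on every sample with $S$ invertible, and it is dominated by a constant multiple of $1+|\bsup|^2$. By dominated convergence, \eqref{eq:worse} holds for some finite $r$. The conditioned distribution is regular.

For this distribution, the risk difference is a continuous function of $\bar W$ wherever $S$ is invertible, and it is positive at some $L$ points of the support. With positive probability, a much larger sample splits almost evenly over small neighborhoods of these points. It then has almost the same $\bar W$, and hence a positive risk difference.
\end{proof}

\section{Discussion}
\subsection*{Size of the Improvement}
A projection in the population metric onto a convex set containing $\beta^*$ gains at least the squared length of its update. Inequality \eqref{eq:gain} says that ICLS achieves this on average, up to the factor $1-\sqrt\varepsilon$. How much that is depends on the problem. For linearly separable classes the gain is of order $1/L$, as is the supervised excess risk, so a fixed fraction of that excess is removed. If $\delta>0$, then $v=0$ whenever $|\bsup-\beta^*|+b\le\delta$, and the gain is positive but exponentially small.

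\subsection*{Assumptions}
No cluster, low-density or correct-model assumption is used, which supports the view in \cite{KL17} that ICLS needs no explicit link between features and labels. What it does need is control of remote objects. The harm in Theorem~\ref{thm:limits} comes from one such object, which confines both classifiers to a plane that misses $\beta^*$.

\subsection*{Limitations}
We have not optimized $K$, and Theorem~\ref{thm:main} does not reach the regime $L\approx d$ of the experiments in \cite{KL17}. We also have not shown that $U$ must grow linearly with $L$. Like the theorem in \cite{KL17}, our results concern the squared loss and make no claim about the error rate.

\section{Conclusion}
The guarantee for ICLS extends, in expectation, from one feature with a known distribution to any number of features, an intercept and a finite unlabeled sample. For regular sub-Gaussian problems the improvement is strict as soon as $L$ and $U/L$ are large enough. Under any weaker rate of tail decay it can be reversed infinitely often, so non-degradation on average does not hold without conditions.

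\end{document}
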